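# Explaining outcome shifts without binning: efficient inference and the exact smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction algorithm can lose accuracy in a new domain because the outcome distribution has changed. Feng et al. (2024) attribute such a loss to individual variables by measuring how well a revision of the source risk explains it. Their central limit theorem covers a binned surrogate of this measure. It requires outcome models with error $o_p(n^{-1/4})$ and binned risks with squared error $o_p(n^{-1})$. We give inference for the original, unbinned measure and determine how much smoothness it needs. Consider a Hölder model of smoothness $\beta$ with a smoothly trimmed loss and $m$ continuous features, of which $k$ enter the revision. Efficient root-$n$ inference is possible when $\beta$ exceeds $\max\{m/4,\ (m+12)/8,\ (k+9)/4\}$, and root-$n$ estimation is impossible below this value. For Shapley values the threshold is $(m+7)/4$. We also find the exact minimax rate on a range that includes slower-than-root-$n$ cases. In the same model, the binned surrogate is not root-$n$ estimable at any finite smoothness.

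## 1 Introduction

When an algorithm performs worse in a target domain than in the source domain where it was built, its users need to know which variables are responsible. The hierarchical decomposition of Feng et al. (2024) answers this question without a causal graph. For outcome shifts, it gives each variable subset $s$ a value $v_{\mathtt Y}(s)$. This is the share of the variation in the performance change that is recovered by revising the source risk $q(X)$ using the variables in $s$.

For example, a readmission model may be moved to a hospital that follows up patients with poor kidney function more closely. Risk at the new hospital is then a function of the old risk and of kidney function, so any subset containing kidney function has value one. To report this with a confidence interval (CI), one must account for conditioning on a risk that is itself estimated.

Feng et al. regard $v_{\mathtt Y}(s)$ as not pathwise differentiable, and replace $q$ by a binned version $q_{\mathtt{bin}}$. Their Theorem 4.3 gives asymptotic normality around the binned value. It assumes $o_p(n^{-1/4})$ rates for three outcome models, two product rates involving density ratios, and

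$$\mathbb P_1(\hat q_{\mathtt{bin}}-q_{\mathtt{bin}})^2=o_p(n^{-1}).\tag{1}$$

General methods for estimated conditioning variables avoid bins. They use first-order expansions, however, and do not show when root-$n$ inference is possible.

This work settles that question, apart from the threshold point itself, in a Hölder model with no assumed convergence rates.

- **Inference for the original value.** We construct an efficient estimator and uniformly valid CIs whenever the smoothness exceeds
$$\beta^*=\max\Big\{\frac m4,\ \frac{m+12}8,\ \frac{k+9}4\Big\}.$$
This includes cases in which $q$ can be learned only slightly faster than $n^{-1/6}$.
- **Optimality.** Each of the three terms is necessary. When the first two are exceeded and $\beta>2$, the minimax rate is exactly $n^{-1/2}+n^{-4(\beta-1)/(4\beta+k+1)}$.
- **Shapley values.** Their threshold is $(m+7)/4$, whereas learning the risks faster than $n^{-1/4}$ requires $\beta>m/2$.
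- **The cost of binning.** Neither (1) nor root-$n$ estimation of the binned value is achievable uniformly over the model.

## 2 Prior work

**Explaining performance gaps.** The estimand is due to Feng et al. (2024). Singh et al. (2025) develop tests for the same partial shifts and again bin the source risk. They also note that the earlier CIs do not yield valid tests where the influence function degenerates. Our CIs remain valid there.

**Generated regressors.** Hahn and Ridder (2013) derive influence functions for parameters that condition on an estimated regression. The derivative terms in our influence function are of the kind they found. Mammen et al. (2016) analyze plug-in estimators, and Escanciano and Pérez-Izquierdo (2023) construct orthogonal scores. Wu et al. (2026) debias the second-step regression curve and leave lower bounds for that problem open. We expand to third order in the estimated regressor, with a resolution that depends on the frequency.

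**Higher-order estimators.** The threshold $m/4$ for smooth integral functionals, and the use of higher-order corrections to reach it, come from Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Robins et al. (2008). So does the random-sign method in our lower bounds. The term $(k+9)/4$ is the classical threshold for an integrated squared derivative in dimension $k+1$. We show that conditioning on $q$ creates such a functional. Estimating Taylor polynomials from independent folds is also established practice; see Koltchinskii and Li (2023).

**Level sets.** Chen and Gao (2025) obtain the rate $n^{-\beta/(2\beta+1)}$ for integrals over upper level sets of a regression function. Our bound for the binned value applies the same phenomenon.

What is new here is the sharp threshold, the minimax rate, and an estimator that attains both. To our knowledge, the obstruction at $(m+12)/8$ has not been identified before.

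## 3 The explanation framework

### 3.1 Value of partial outcome shifts

Let $X=(W,Z)\in\mathbb R^{m_1+m_2}=\mathbb R^m$ and $Y\in\{0,1\}$. In the source domain $D=0$, the features have density $p_0$ and the risk is $q(x)=\mathbb E_0[Y\mid X=x]$. In the target domain $D=1$, the density is $p_1$ and the risk is $q_1$.

For $s\subseteq\{1,\dots,m_2\}$, put $U=(W,Z_s)\in\mathbb R^k$ and $T(x)=(u,q(x))$. The $s$-partial shift has risk
$$q_s(u,t)=\mathbb E_1[Y\mid U=u,\ q(X)=t].$$
For a loss $\ell$, let $w(x)=\{\ell(x,1)-\ell(x,0)\}^2$. Since $Y$ is binary, the value of Feng et al. is
$$v_{\mathtt Y}(s)=1-\frac{v^{\mathtt{num}}}{v^{\mathtt{den}}},\qquad v^{\mathtt{num}}=\mathbb E_1\big[w\,(q_1-q_s\circ T)^2\big],\qquad v^{\mathtt{den}}=\mathbb E_1\big[w\,(q_1-q)^2\big].$$

### 3.2 Statistical model

On $\mathbb R^d$, fix an even Schwartz function $K$ whose Fourier transform is one on the unit ball and zero outside the ball of radius two. Let $S_R$ denote convolution with $R^dK(R\,\cdot)$. The index $l$ ranges over $1,2,4,\dots$. Put $\Delta_1=S_1$ and $\Delta_l=S_l-S_{l/2}$ for $l\ge2$.

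We use the Hölder–Zygmund norm $|g|_\beta=\sup_l l^\beta\|\Delta_lg\|_\infty$. It is equivalent to the Hölder norm for noninteger $\beta$, and is dominated by it for integer $\beta$.

Fix closed cubes $\Omega\subset\operatorname{int}\Omega'$. We take $w$ to be known, smooth, not identically zero, and supported in $\operatorname{int}\Omega$. The main example is the 0–1 loss of an arbitrary classifier, multiplied by a smooth trimming weight; $w$ is then the square of that weight. Trimming does not change $q_s$.

**Condition 3.1.** For constants $\beta>1$ and $c,M>0$:

1. $|p_0|_\beta,\ |p_1|_\beta,\ |q|_\beta,\ |q_1|_\beta\le M$.
2. $p_1=0$ outside $\Omega$, $p_1\ge c$ on $\operatorname{supp}w$, and $p_0\ge c$ on $\Omega'$.
3. $|\nabla_{z_{-s}}q|\ge c$ on $\Omega'$.
4. $v^{\mathtt{den}}\ge c$.

Call this model $\mathcal P_s(\beta)$. If at most one variable lies outside $s$, then $T$ determines $X$ and $v_{\mathtt Y}(s)=1$. We therefore assume $k\le m-2$.

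Part 3 cannot simply be dropped. Let $q_1$ be strictly increasing in $z_i$ and depend on nothing else, and let $i,i'\notin s$. Source risks equal to $\frac12+\rho z_i$ and $\frac12+\rho z_{i'}$ on $\Omega'$ become indistinguishable as $\rho\to0$. The first has value one, while the value of the second stays away from one.

## 4 Estimation and Inference

We observe $n$ independent draws from each domain. Write $\mathbb P_D$ and $\mathbb P_{D,n}$ for population and sample averages. Put
$$\gamma=\beta-1,\qquad \kappa=k+1,\qquad \beta_0=\max\{2,\ m/4,\ (m+12)/8\}.$$
Proofs are in the Appendix.

### 4.1 Value of $s$-partial outcome shifts

For a signed measure $g$, define its pushforward $T_\#g$ by $\int f\,d(T_\#g)=\int f\circ T\,dg$. We identify measures with their densities. Let
$$A=(1,Y,w,wY),\qquad a=p_1\cdot(1,q_1,w,wq_1),\qquad F=T_\#a.$$
Then $q_s=F_2/F_1$, and
$$v^{\mathtt{num}}=\mathbb E_1[wq_1^2]-\Theta,\qquad \Theta=\int G(F),\qquad G(F)=\frac{2F_4F_2}{F_1}-\frac{F_3F_2^2}{F_1^2}.\tag{2}$$

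Let $[x]_c$ be a smooth function of $x$ that is at least $c/4$ and equals $x$ for $x\ge c/2$. By Lemma B.1, $F_1\ge c_1>0$ on $T(\operatorname{supp}w)$. Outside this set $F_3=F_4=0$. Replacing $F_1$ by $[F_1]_{c_1}$ in $G$ therefore leaves $\Theta$ unchanged. We do so from now on, which makes $G$ smooth.

Given a pilot $\hat q$, let $\delta=q-\hat q$, $T^\rho=(u,\hat q+\rho\delta)$ and $\hat T=T^0$. Applying Taylor's formula to a test function gives
$$F=\sum_{j=0}^3\frac{(-\partial_t)^j}{j!}\hat T_\#(a\delta^j)+\frac16\int_0^1(1-\rho)^3\,\partial_t^4T^\rho_\#(a\delta^4)\,d\rho.\tag{3}$$
We estimate the first four terms. At frequency $l$, the $j$th term amplifies noise by $l^j$. We therefore estimate $\delta^j$ at a resolution that depends on both $j$ and $l$.

**Estimation.** Assume $\beta>\beta_0$. Equivalently, $\beta>2$ and $m<\bar m:=\min\{4\beta,8\beta-12\}$. Fix a small $\eta>0$. Let $L$ be the largest power of two not exceeding $\min\{n^{2/(4\beta+\kappa)},n^{1/(4\gamma)+\eta}\}$, and set
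$$\Lambda=n^\eta L,\qquad N=\Lambda^{4\gamma},\qquad h=N^{-1/(2\beta+\bar m)},\qquad \epsilon=h^\beta,$$
$$\tau_l=\min\{l^\gamma,\Lambda^\gamma l^{1-\gamma}\},\qquad \sigma_{j,l}=(\tau_l/l^j)^{1/(j-1)},\qquad b_{j,l}=(N\sigma_{j,l}^2)^{-1/\bar m}\quad(j=2,3).$$
Let $L_0$ be the largest power of two not exceeding $\Lambda^{2/3}$.

Fix two smooth, compactly supported cutoffs. The first, $\chi$, equals one on $\Omega$ and is supported in $\operatorname{int}\Omega'$. The second, $\bar\chi$, equals one on $\{(u,t):x\in\Omega,\ 0\le t\le1\}$.

Split each sample into eight equal folds, discarding at most seven observations. Suppose that a function $g$ equals a known function plus $\sum_Dp_D(x)\mathbb E_D[\xi_D(x,Y)\mid X=x]$, with known bounded $\xi_D$. Its *empirical version* $g^{(i)}$ is the known function plus a mass $\xi_D(X,Y)/\lfloor n/8\rfloor$ at each observation from domain $D$ in fold $i$. This measure has mean $g$.

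Given empirical versions $\hat g_1,\dots,\hat g_j$ from distinct folds, we estimate the product $g_1\cdots g_j$ by
$$\Pi_b(g_1,\dots,g_j)=\sum_i\hat g_i\prod_{i'\ne i}S_{1/b}\hat g_{i'}-(j-1)\prod_iS_{1/b}\hat g_i .$$

*Step 1: pilots.* Let $\theta=(p_0,qp_0,p_1,q_1p_1)$ and $\hat\theta=S_{1/h}\theta^{(1)}$. Put
$$\hat p_0=[\hat\theta_1]_c,\qquad \hat q=\hat\theta_2/\hat p_0,\qquad \hat a=(\hat\theta_3,\hat\theta_4,w\hat\theta_3,w\hat\theta_4).$$
Given fold 1, the residual functions
$$\zeta=\chi\,(q-\hat q)\,p_0/\hat p_0,\qquad \omega=a-\hat a\,p_0/\hat p_0$$
have empirical versions. For $\zeta$, take $\xi_0=\chi(Y-\hat q)/\hat p_0$ and $\xi_1=0$. For $\omega$, take $\xi_0=-\hat a/\hat p_0$ and $\xi_1=A$. From fold 2, compute
$$\tilde F=S_{L_0}\big\{\hat T_\#a^{(2)}-\partial_t\hat T_\#(\chi\hat a\zeta^{(2)})\big\}.$$

*Step 2: corrected pushforwards.* Using folds 3–5, form
$$\nu_{0,l}=a^{(3)},\qquad \nu_{1,l}=\chi\{\hat a\zeta^{(3)}+\Pi_{b_{2,l}}(\omega,\zeta)\},$$
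$$\nu_{2,l}=\chi\hat a\,\Pi_{b_{2,l}}(\zeta,\zeta),\qquad \nu_{3,l}=\chi\hat a\,\Pi_{b_{3,l}}(\zeta,\zeta,\zeta).$$
Set
$$\hat F=\sum_{l\le L}\hat F_l,\qquad \hat F_l=\sum_{j=0}^3\frac{(-\partial_t)^j}{j!}\Delta_l\hat T_\#\nu_{j,l}.$$
Compute a second copy $\hat F'$ from folds 6–8.

*Step 3: the functional $\Theta$.* Put
$$\hat\Theta=\int\bar\chi\Big\{G(\tilde F)+\nabla G(\tilde F)\cdot\Big(\frac{\hat F+\hat F'}2-\tilde F\Big)+\frac12(\hat F-\tilde F)^\top\nabla^2G(\tilde F)(\hat F'-\tilde F)\Big\}.$$

*Step 4: the remaining integrals.* Both $\mathbb E_1[wq_1^2]$ and $v^{\mathtt{den}}$ have the form $\int\Gamma(x,\theta(x))\,dx$, with
$$\Gamma=w\theta_4^2/[\theta_3]_c\qquad\text{and}\qquad \Gamma=w\theta_3\big(\theta_4/[\theta_3]_c-\theta_2/[\theta_1]_c\big)^2$$
respectively. With derivatives taken in $\theta$, estimate each by
$$\int\Gamma(\hat\theta)+\int\nabla\Gamma(\hat\theta)\cdot d(\theta^{(3)}-\hat\theta)+\frac12\sum_{i,i'}\int\partial_{ii'}\Gamma(\hat\theta)\,d\Pi_{b_{2,1}}(\theta_i-\hat\theta_i,\theta_{i'}-\hat\theta_{i'}).$$

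*Step 5: averaging.* Average the three estimates over the eight cyclic shifts of the folds. Form $\hat v^{\mathtt{num}}$ from (2), and return $\hat v_{\mathtt Y}(s)=1-\hat v^{\mathtt{num}}/[\hat v^{\mathtt{den}}]_c$.

**Inference.** Let $\pi=p_1/p_0$ and $\lambda(u,t)=\mathbb E_1[w(q_1-q_s)\mid T=(u,t)]$. Below, $q_s$ and $\lambda$ are evaluated at $T(X)$, and their primes denote $\partial_t$. Terms involving them vanish when $T(X)\notin T(\operatorname{supp}w)$. Define
$$\begin{aligned}
\psi_1^{\mathtt{num}}&=w(q_1-q_s)^2+2w(q_1-q_s)(Y-q_1)-2\lambda(Y-q_s)-v^{\mathtt{num}},\\
\psi_0^{\mathtt{num}}&=-2\pi\{(wq_s'+\lambda')(q_1-q_s)-\lambda q_s'\}(Y-q),\\
\psi_1^{\mathtt{den}}&=w(q_1-q)^2+2w(q_1-q)(Y-q_1)-v^{\mathtt{den}},\\
\psi_0^{\mathtt{den}}&=-2\pi w(q_1-q)(Y-q),
\end{aligned}$$
and $\psi_D=-\psi_D^{\mathtt{num}}/v^{\mathtt{den}}+v^{\mathtt{num}}\psi_D^{\mathtt{den}}/(v^{\mathtt{den}})^2$. The term $\psi_0^{\mathtt{num}}$ is the cost of learning the conditioning variable. It has no counterpart in the analysis of Feng et al.

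**Theorem 4.1.** *Let $\beta>\beta_0$ and let $\eta$ be sufficiently small. There is $\eta'>0$ such that, uniformly over $\mathcal P_s(\beta)$,*
$$\hat v_{\mathtt Y}(s)-v_{\mathtt Y}(s)=\mathbb P_{0,n}\psi_0+\mathbb P_{1,n}\psi_1+O_p\Big(n^{-\frac{4(\beta-1)}{4\beta+k+1}}+n^{-1/2-\eta'}\Big).$$
*The functions $\psi_0,\psi_1$ are centered and uniformly bounded.*

Let $V=\mathbb P_0\psi_0^2+\mathbb P_1\psi_1^2$. Let $\hat V$ be its plug-in estimate based on $\hat\theta$ and $\tilde F$, described in Appendix B.3.

**Corollary 4.2.** *Let $\beta>\beta^*$.*

1. *Wherever the inequalities in Condition 3.1 are strict, $v_{\mathtt Y}(s)$ is pathwise differentiable along the smooth submodels of Appendix B.3, whose scores are dense. There $\hat v_{\mathtt Y}(s)$ is regular and efficient, and $\sqrt n\{\hat v_{\mathtt Y}(s)-v_{\mathtt Y}(s)\}\to_d\mathcal N(0,V)$.*
2. *The interval $\hat v_{\mathtt Y}(s)\pm z_{1-\alpha/2}\max\{\hat V^{1/2},1/\log n\}/\sqrt n$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P_s(\beta)$. Its coverage tends to $1-\alpha$ where $V$ is bounded away from zero.*

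Part 2 includes subsets that explain the shift completely, for which $V=0$.

**Optimality.** Call $r_n$ a *lower bound* for a parameter if there is $C>0$ with the following property. For all large $n$, every estimator has error at least $Cr_n$ with probability at least $3/8$ under some law in the model. In all lower bounds, $c$ is sufficiently small and $M$ is sufficiently large.

**Theorem 4.3.** *For every $\beta>1$, a lower bound for $v_{\mathtt Y}(s)$ over $\mathcal P_s(\beta)$ is*
$$n^{-1/2}+n^{-\frac{4(\beta-1)}{4\beta+k+1}}+n^{-\frac{4\beta}{4\beta+m}}+n^{-\frac{6(\beta-1)}{4\beta+m}}.$$
*Hence root-$n$ estimation is impossible for $\beta<\beta^*$. For $\beta>\beta_0$, the minimax rate in probability is $n^{-1/2}+n^{-4(\beta-1)/(4\beta+k+1)}$, and $\hat v_{\mathtt Y}(s)$ attains it.*

The three nonparametric terms have different causes. The first arises because perturbing $q$ compresses its level sets, which changes $q_s$ by a derivative of the perturbation. The second is the usual cost of a quadratic functional. The third comes from an interaction between a known oscillation of $q$ and an undetectable one elsewhere on the same level sets.

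### 4.2 Shapley values

Let $m_2\ge2$. Let $\mathcal P(\beta)$ be the model in which part 3 of Condition 3.1 is replaced by $|\partial_{z_j}q|\ge c$ on $\Omega'$ for every $j$. For instance, a logistic risk with nonzero coefficients satisfies this for some $c$. The importance of variable $j\in\{1,\dots,m_2\}$ is
$$\phi_{\mathtt Y,j}=\frac1{m_2}\sum_{s\not\ni j}\binom{m_2-1}{|s|}^{-1}\{v_{\mathtt Y}(s\cup j)-v_{\mathtt Y}(s)\}.$$
Estimate it by the same combination of the $\hat v_{\mathtt Y}(s)$, using the value one when $|s|\ge m_2-1$.

**Theorem 4.4.** *For every $\beta>1$ and every $j$, the rate $n^{-1/2}+n^{-4(\beta-1)/(4\beta+m-1)}$ is a lower bound for $\phi_{\mathtt Y,j}$ over $\mathcal P(\beta)$. It is attained when $\beta>\beta_0$. When $\beta>(m+7)/4$, Corollary 4.2 holds for $\phi_{\mathtt Y,j}$, with the corresponding combination of influence functions.*

The densities and risks have optimal estimation rate $n^{-\beta/(2\beta+m)}$ (Stone, 1982). Learning them faster than $n^{-1/4}$ is thus neither necessary nor sufficient. For $m=34$ it requires $\beta>17$, while $\beta>10.25$ suffices for efficient inference. For $m=4$ it is possible once $\beta>2$, yet root-$n$ estimation of Shapley values fails for $\beta<2.75$.

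### 4.3 Binned values

For fixed $B\ge1$, let $q_{\mathtt{bin}}=\lfloor Bq+\frac12\rfloor/B$. Define $v_{\mathtt Y,\mathtt{bin}}(s)$ by conditioning on $q_{\mathtt{bin}}$ in place of $q$ in the definition of $q_s$.

**Proposition 4.5.** *For every $\beta>1$, the rate $n^{-\beta/(2\beta+1)}$ is a lower bound over $\mathcal P_s(\beta)$ for $v_{\mathtt Y,\mathtt{bin}}(s)$. It is also a lower bound for the error $\mathbb P_1(\hat q_{\mathtt{bin}}-q_{\mathtt{bin}})^2$.*

The bin edges have target probability zero throughout the model, as Feng et al. require. The proposition does not contradict their theorem, which assumes (1). It shows that no learner can guarantee (1) over a class of smooth risks that cross a bin edge.

## 5 Discussion

For smooth continuous features, the original value of a partial outcome shift is easier to estimate than its binned surrogate. Efficient inference is available down to the smoothness at which root-$n$ estimation becomes impossible.

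Our assumptions and those of Feng et al. are not nested. Their theorem allows discrete features, untrimmed losses and arbitrary learners, provided that its rate conditions hold. Ours uses a trimmed loss, a nonvanishing gradient and known model constants. The results are asymptotic with $m$ fixed, and we have not studied the estimator numerically.

We leave open the minimax rate for $\beta\le\beta_0$ and efficiency at $\beta=\beta^*$. For Shapley values, Theorem 4.4 does give the root-$n$ rate at the threshold.

## A Contents of the Appendix

- Section B.1 proves three preliminary lemmas.
- Section B.2 analyzes the estimators of $F$.
- Section B.3 proves Theorem 4.1 and Corollary 4.2.
- Section B.4 proves Theorems 4.3 and 4.4 and Proposition 4.5.

## B Proofs

**Notation.** Constants in $\lesssim$ do not depend on $n$, $l$ or the law in the model. The exponent $\eta'>0$ may decrease from line to line. Sections B.1–B.3 assume $\beta>\beta_0$.

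We use the following standard facts on $\mathbb R^d$, for $\alpha>0$ and $R\ge1$ (Bahouri et al., 2011, Chapter 2).

- If $g$ has Fourier support in the ball of radius $2R$, then $\|\partial^jg\|_r\lesssim R^j\|g\|_r$, $\|g\|_\infty\lesssim R^{d/r}\|g\|_r$ and $|g|_\alpha\lesssim R^\alpha\|g\|_\infty$.
- $\|g-S_Rg\|_\infty\lesssim R^{-\alpha}|g|_\alpha$, and $\|S_Rg\|_{C^J}\lesssim R^{J-\alpha}|g|_\alpha$ for integers $J>\alpha$.
- $|fg|_\alpha\lesssim\|f\|_\infty|g|_\alpha+|f|_\alpha\|g\|_\infty$. Composition with a fixed smooth function preserves boundedness in $|\cdot|_\alpha$.
- If $g$ is supported in a fixed compact set, then $\|\Delta_lg\|_1+\|\Delta_lg\|_2\lesssim l^{-\alpha}|g|_\alpha$.

Call $g$ *small* if $\|g\|_\infty\lesssim\epsilon$ and $|g|_\beta\lesssim1$. Put $e(b,l)=b^\beta\min(b,1/l)^\beta$.

**Overview.** We show that $\hat F$ has bias $O(L^{-2\gamma})$ against every compactly supported test function of smoothness $\gamma$. This one bound controls the bias of both the linear and the quadratic term of $\hat\Theta$. The two expressions in the definition of $\tau_l$ control the variances of those two terms.

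### B.1 Preliminary lemmas

**Lemma B.1.** *Let $|\bar q|_\beta\lesssim1$ and $|\nabla_{z_{-s}}\bar q|\gtrsim1$ on $\Omega'$, and put $\bar T=(u,\bar q)$. If $g$ is supported in a fixed compact subset of $\operatorname{int}\Omega'$, then*
$$\|\bar T_\#g\|_\infty\lesssim\|g\|_\infty,\qquad \|\Delta_l\bar T_\#g\|_\infty\lesssim l^{-\beta}|g|_\beta+l^{-\gamma}\|g\|_\infty.$$
*In particular $|F|_\gamma\lesssim1$. Moreover, $F_1\ge c_1$ on $T(\operatorname{supp}w)$, where $c_1>0$ depends only on the model constants.*

*Proof.* Around each point there is a ball of fixed radius on which $|\partial_{z_j}\bar q|\gtrsim1$ for some $j\notin s$. On this ball, replacing $z_j$ by $\bar q$ is a bi-Lipschitz change of variables. A finite cover gives the first bound. The same change of variables gives the lower bound on $F_1$, because $p_1\ge c/2$ on a ball of fixed radius around each point of $\operatorname{supp}w$. These two arguments need only $\beta>1$.

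For the second bound, we may assume that $l$ is large. By duality, it suffices to bound $\int g\,f(\bar T)$ for $f=\Delta_lf_0$ with $\|f_0\|_1\le1$. Let $q^l=S_l\bar q$ and $g^l=\chi'S_lg$. Here $\chi'$ is a fixed cutoff supported in $\operatorname{int}\Omega'$ and equal to one on the compact set.

The first bound applies along the segment from $\bar q$ to $q^l$. Hence replacing $\bar q$ by $q^l$ changes the integral by at most
$$C\|g\|_\infty l^{-\beta}\|\partial_tf\|_1\lesssim l^{-\gamma}\|g\|_\infty.$$
Replacing $g$ by $g^l$ then changes it by $O(l^{-\beta}|g|_\beta)$.

Fix an integer $J>\beta$. Since $f$ has Fourier support in an annulus of radius comparable to $l$, we can write $f=l^{-J}\sum_{|\alpha|=J}\partial^\alpha f_\alpha$ with $\|f_\alpha\|_1\lesssim1$. On $\Omega'$, the Jacobian of $(u,q^l)$ has a right inverse that is a smooth function of $\nabla q^l$. This right inverse expresses derivatives of $f_\alpha$, evaluated at $(u,q^l)$, as derivatives in $x$.

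Integrate by parts $J$ times. The factor multiplying $l^{-J}f_\alpha(u,q^l)$ is a sum, with bounded coefficients, of products
$$\partial^{\alpha_0}g^l\prod_i\partial^{\alpha_i}\nabla q^l,\qquad |\alpha_0|+\sum_i|\alpha_i|=J.$$
Apply the interpolation inequality $\|\partial^\alpha\varphi\|_\infty\lesssim\|\varphi\|_\infty^{1-|\alpha|/J}\|\varphi\|_{C^J}^{|\alpha|/J}$ to each factor. Every product is then at most a constant times
$$\|g^l\|_{C^J}+\|g^l\|_\infty\|\nabla q^l\|_{C^J}\lesssim l^{J-\beta}|g|_\beta+l^{J-\gamma}\|g\|_\infty.$$
Finally, $\int_{\operatorname{supp}\chi'}|f_\alpha(u,q^l)|\lesssim1$ by the first bound. ∎

**Lemma B.2.** *There is $\eta_0>0$, not depending on $\eta$, such that the following hold for small $\eta$, large $n$ and $1\le l\le\Lambda$.*

1. *$\Lambda\epsilon\le n^{-\eta_0}$, $b_{j,l}\le h$, and $h^{2\gamma}\le N^{-2/9}$.*
2. *$h^{-m}/n\le n^{-2\eta_0}\epsilon^2$ and $\epsilon^2+b_{j,l}^{-m}/n\lesssim n^{-2\eta_0}\sigma_{j,l}^2$.*
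3. *Each of the following is at most $N^{-1/2}l^\gamma$:*
$$l^2\epsilon\,e(h,l),\qquad l^4\epsilon^2e(h,l),\qquad l^2e(b_{2,l},l),\qquad l^3\epsilon\,e(b_{3,l},l).$$

*Proof.* Let $\mu=2\beta+\bar m=\min\{6\gamma+6,10\gamma-2\}$, so that $N=h^{-\mu}$. Convex combinations of the two expressions, together with $\gamma>1$, give
$$\mu\le\min\{6\beta,\ 8\gamma+2,\ 9\gamma,\ 16\gamma-8\},\qquad \mu<4\gamma\beta.\tag{4}$$

*Part 1.* The first and third claims follow from (4). Since $\tau_l\ge l$, we have $\sigma_{j,l}\ge1/l\ge n^{\eta_0}\epsilon$. As $h=(N\epsilon^2)^{-1/\bar m}$, this gives $b_{j,l}\le h$.

*Part 2.* If $b=(N\sigma^2)^{-1/\bar m}\le h$, then $b^{-m}/n\le h^{\bar m-m}(N/n)\sigma^2$. Now use $m<\bar m$ and $N\le n^{1+8\gamma\eta}$.

*Part 3.* We treat $l$ as a real variable. The logarithm of each expression is piecewise linear in $\log l$, so it suffices to check endpoints and break points. After division by $l^\gamma$, the first two expressions are bounded as follows.

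| | $l=1$ | $l=1/h$ | $l=\Lambda$ |
|---|---|---|---|
| First | $h^{3\beta}$ | $h^{4\gamma+1}$ | $N^{-1/2}\Lambda\epsilon^2$ |
| Second | $h^{4\beta}$ | $h^{5\gamma}$ | $N^{-1/2}(\Lambda\epsilon)^3$ |

All entries are at most $N^{-1/2}$, by (4) and part 1.

The break point of $\tau_l$ is $l_*=N^{1/(8\gamma-4)}\le\Lambda$. At $1$, $l_*$ and $\Lambda$, the product $l\tau_l$ equals $1$, $l_*^\beta$ and $\Lambda^2$. Thus $l\tau_l\le\epsilon^{-2}$ by (4). Since $b_{3,l}=b_{2,l}(\tau_l/l)^{1/\bar m}$,
$$l\epsilon\,b_{3,l}^\alpha\le b_{2,l}^\alpha\qquad\text{for }0\le\alpha\le\bar m/2.\tag{5}$$
Below we bound $e(b,l)$ by a multiple of $b^{\bar m/2}$ or of $b^\beta$, and $\beta\le\bar m/2$. By (5), it is enough to treat the third expression.

Suppose $l\le l_*$. We have $2\beta-\bar m/2=(4-2\gamma)_+\in[0,\beta]$, so $e(b,l)\le b^{\bar m/2}l^{2\gamma-4}$. Also $b_{2,l}^{\bar m/2}=N^{-1/2}l^{2-\gamma}$. The claim follows.

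Suppose $l\ge l_*$. Use $e(b,l)\le b^\beta l^{-\beta}$. We need $b_{2,l}^\beta\le N^{-1/2}l^{2\gamma-1}$ at the two endpoints. At $l=\Lambda$, the right side is $1/\Lambda\ge\epsilon$. At $l=l_*$, it is $N^{-1/4}$, while $b_{2,l}^{-\bar m}=N^{(10\gamma-8)/(8\gamma-4)}$. The requirement there is
$$4\beta(10\gamma-8)-\bar m(8\gamma-4)\ge0.$$
The left side equals $8\beta(\gamma-2)$ for $\gamma\ge2$, and $24(\gamma-1)(2-\gamma)$ for $\gamma<2$. ∎

**Lemma B.3.**

1. *Let $\hat g$ be an average of $\asymp n$ i.i.d. point masses in $\mathbb R^d$ with bounded weights. Suppose that the points carrying nonzero weight have a bounded density. If $1\le R^d\le n$, then for every $\rho>0$,*
$$\|S_R(\hat g-\mathbb E\hat g)\|_\infty=O_p\big(n^\rho(R^d/n)^{1/2}\big).$$
2. *Let $g_1,\dots,g_j$ be small, with $j\in\{2,3\}$, and write $g_i=S_{1/b}g_i+g_i^>$. Then $\prod_ig_i-\mathbb E\Pi_b$ is the sum of the terms in the expanded product that have at least two factors $g_i^>$. For fixed $f$,*
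$$\operatorname{var}\int f\,d\Pi_b\lesssim n^{-1}\|f\|_2^2\,(\epsilon^2+b^{-m}/n)^{j-1}.$$

*Proof.* In part 1, both the supremum and the integral of the pointwise variance are $O(R^d/n)$. For $r\ge2$, Rosenthal's inequality gives
$$\mathbb E\|S_R(\hat g-\mathbb E\hat g)\|_r^r\lesssim(R^d/n)^{r/2}+(R^d/n)^{r-1}.$$
Pass to the supremum norm at the cost of $R^{d/r}$, and take $r$ large.

In part 2, the mean follows from independence. Write $S=S_{1/b}$. Direct calculation gives
$$\operatorname{var}\int f\,d\hat g_i\lesssim\frac{\|f\|_2^2}n,\qquad \mathbb E\|f\,S\hat g_i\|_2^2+\mathbb E\|S(f\hat g_i)\|_2^2\lesssim\Big(\epsilon^2+\frac{b^{-m}}n\Big)\|f\|_2^2.$$
Given the other folds, $\int f\,d\Pi_b=\int\Psi_i\,d\hat g_i$. Each term of $\Psi_i$ is obtained from $f$ by $j-1$ operations of the form $f\mapsto fS\hat g_{i'}$ or $f\mapsto S(f\hat g_{i'})$, on distinct folds, possibly followed by $S$. Iterating the second inequality bounds $\mathbb E\|\Psi_i\|_2^2$. The Efron–Stein inequality across folds completes the proof. ∎

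### B.2 Estimating the pushforward

By Lemmas B.2(2) and B.3(1), $\|\hat\theta-S_{1/h}\theta\|_\infty\le\epsilon$ with probability tending to one. Condition on fold 1 and on this event.

The difference $\hat\theta-S_{1/h}\theta$ has Fourier support in the ball of radius $2/h$, so $\hat\theta-\theta$ is small. Let $r=\hat p_0/[p_0]_c$. Then $\zeta$, $\omega$, $r-1$ and $ar^j-\hat a$ are small. On $\Omega'$ we have $|\delta|\lesssim\epsilon$, and interpolation gives $|\nabla\delta|\lesssim\epsilon^{1/2}$. Hence Lemma B.1 applies to every $T^\rho$.

The function $a$ vanishes outside $\Omega$, and $ar=\hat a+r\omega$ on $\Omega'$. Therefore
$$a\delta=\chi\{\hat a+\omega+(r-1)\omega\}\zeta,\qquad a\delta^j=\chi\{\hat a+(ar^j-\hat a)\}\zeta^j.\tag{6}$$

**Lemma B.4.** *Let $\bar F=\mathbb E\hat F$ and $\Xi_l=\hat F_l-\mathbb E\hat F_l$.*

1. *We have $|\bar F|_\gamma\lesssim1$ and $\|\bar F-F\|_\infty\lesssim L^{-\gamma}$. For $f$ supported in a fixed compact set, $|\langle f,\bar F-F\rangle|\lesssim L^{-2\gamma}|f|_\gamma$.*
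2. *For fixed $f$, the terms of $\langle f,\Xi_l\rangle$ that involve $\Pi$ have standard deviation $O(n^{-1/2-\eta_0}\tau_l\|\Delta_lf\|_2)$. The other terms have standard deviation $O(n^{-1/2}l\|\Delta_lf\|_2)$.*
3. *With probability tending to one, $\|\tilde F-F\|_\infty\lesssim N^{-1/6}$ and $|\tilde F|_\gamma\lesssim1$.*

*Proof.* Let $b\le h$. Suppose that $g$ is $\chi$ times a product of functions bounded in $|\cdot|_\beta$. Suppose also that two factors are $O(b^\beta)$ and that $i$ further factors are small. Then $\|g\|_\infty\lesssim\epsilon^ib^{2\beta}$ and $|g|_\beta\lesssim\epsilon^ib^\beta$. Since $lb^\beta\le1$ for $l\le\Lambda$, Lemma B.1 gives
$$\|\partial_t^j\Delta_lT^\rho_\#g\|_\infty\lesssim l^j\epsilon^i\,e(b,l).\tag{7}$$

*Part 1.* Compare $\mathbb E\hat F_l$ with $\Delta_l$ applied to (3). By (6) and Lemma B.3(2), the discrepancies and their bounds from (7) are as follows.

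| Term of (3) | Function left unestimated | Bound |
|---|---|---|
| $j=1$ | $\chi\{\omega^>\zeta^>+(r-1)\omega\zeta\}$ | $l\{e(b_{2,l},l)+\epsilon e(h,l)\}$ |
| $j=2$ | $\chi\{\hat a(\zeta^>)^2+(ar^2-\hat a)\zeta^2\}$ | $l^2\{e(b_{2,l},l)+\epsilon e(h,l)\}$ |
| $j=3$ | $\chi\{\hat a(\zeta^>)^2(3\zeta-2\zeta^>)+(ar^3-\hat a)\zeta^3\}$ | $l^3\{\epsilon e(b_{3,l},l)+\epsilon^2e(h,l)\}$ |
| Remainder | $\chi ar^4\zeta^4$ | $l^4\epsilon^2e(h,l)$ |

Lemma B.2(3) now gives
$$\|\mathbb E\hat F_l-\Delta_lF\|_\infty\lesssim N^{-1/2}l^\gamma\le L^{-2\gamma}l^\gamma\qquad(l\le L).$$
This difference has Fourier support within that of $\Delta_l$. The omitted blocks, $l>L$, are $O(l^{-\gamma})$. The two norm bounds follow. Pairing each block with the blocks of $f$ at comparable frequencies gives
$$|\langle f,\bar F-F\rangle|\lesssim(N^{-1/2}\log n+L^{-2\gamma})|f|_\gamma\lesssim L^{-2\gamma}|f|_\gamma.$$

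*Part 2.* By Lemma B.1, $\|\chi\,(\partial_t^j\Delta_lf)\circ\hat T\|_2\lesssim l^j\|\Delta_lf\|_2$. Apply Lemmas B.3(2) and B.2(2), and use $l^j\sigma_{j,l}^{j-1}=\tau_l$. The terms without $\Pi$ are sample averages with $j\le1$.

*Part 3.* Use the first-order version of (3). By (6) and (7), each block $l\le L_0$ contributes bias at most
$$Cl^2e(h,l)\lesssim h^{2\gamma}\le N^{-2/9}.$$
Their sum is $O(N^{-1/6})=O(L_0^{-\gamma})$. By Lemma B.3(1), the fluctuation is $O_p(n^\rho L_0^{1+\kappa/2}n^{-1/2})$.

Since $\kappa<4\beta$, we have $4(2\beta+\kappa)<3(4\beta+\kappa)$. Hence $L_0^{2\beta+\kappa}\le n^{1-\eta'}$ for small $\eta$, and the fluctuation is $o_p(L_0^{-\gamma})$. Thus $\|\tilde F-S_{L_0}F\|_\infty\lesssim L_0^{-\gamma}$ with probability tending to one. This difference has Fourier support in the ball of radius $2L_0$, so both claims follow. ∎

### B.3 Inference for the value

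*Proof of Theorem 4.1.* Condition also on fold 2 and on the event in Lemma B.4(3). Put
$$H=\bar\chi\nabla^2G(\tilde F),\qquad f_n=\bar\chi\nabla G(\tilde F)+H(\bar F-\tilde F),\qquad \Xi=\hat F-\bar F,\qquad \Xi'=\hat F'-\bar F.$$
Then $|H|_\gamma+|f_n|_\gamma\lesssim1$, and
$$\hat\Theta=\mathbb E\hat\Theta+\tfrac12\langle f_n,\Xi+\Xi'\rangle+\tfrac12\langle\Xi,H\Xi'\rangle.\tag{8}$$

*The mean.* By independence, $\mathbb E\hat\Theta$ is the second-order Taylor polynomial of $\int\bar\chi G$ at $\tilde F$, evaluated at $\bar F$. Its value at $F$ is $\Theta+O(N^{-1/2})$. The difference between the two evaluations is
$$\big\langle\bar\chi\nabla G(\tilde F)+\tfrac12H(\bar F+F-2\tilde F),\ \bar F-F\big\rangle.$$
This is $O(L^{-2\gamma})$ by Lemma B.4(1).

*The quadratic term.* Let $\varsigma_l=l+n^{-\eta_0}\tau_l$. Apply Lemma B.4(2) to translates of the kernel of $S_{2l}$. This gives $\mathbb E|\Xi_l(u,t)|^2\lesssim\varsigma_l^2l^\kappa/n$. Conditioning on either copy, we obtain
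$$\mathbb E\langle\Xi_l,H\Xi'_{l'}\rangle^2\lesssim n^{-2}\varsigma_l^2\varsigma_{l'}^2\min(l,l')^\kappa.$$
The last term of (8) therefore has standard deviation at most $Cn^{-1}(\sum_{l\le L}\varsigma_ll^{\kappa/4})^2$. Since $\tau_l\le n^{\gamma\eta}L^\gamma l^{1-\gamma}$, for small $\eta$ we have
$$\sum_{l\le L}\varsigma_ll^{\kappa/4}\lesssim L^{1+\kappa/4}+n^{-\eta_0/2}L^\gamma.$$
The definition of $L$ gives $L^{2+\kappa/2}/n\le L^{-2\gamma}$ and $L^{2\gamma}\le n^{1/2+2\gamma\eta}$. So this term is $O_p(L^{-2\gamma}+n^{-1/2-\eta'})$.

*The linear term.* Since $\tau_l\le l^\gamma$, the terms of $\langle f_n,\Xi\rangle$ that involve $\Pi$ sum to $O_p(n^{-1/2-\eta_0}\log n)$. What remains is a centered average over fold 3 of
$$A\cdot(S_Lf_n)(\hat T)\quad\text{in the target},\qquad \chi^2\frac{\hat a}{\hat p_0}\cdot(\partial_tS_Lf_n)(\hat T)\,(Y-\hat q)\quad\text{in the source}.$$

Let $f_*=\nabla G(F)$, which equals $\bar\chi\nabla G(F)$ because $\nabla G(0)=0$. The difference $S_Lf_n-f_*$ is $O(n^{-\eta'})$ in supremum norm and is bounded in $|\cdot|_\gamma$. Since $\gamma>1$, it is also $O(n^{-\eta'})$ in $C^1$, and $\partial_tf_*$ is Hölder continuous. The summands are therefore uniformly within $O(n^{-\eta'})$ of the bounded functions
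$$A\cdot f_*(T),\qquad (a/p_0)\cdot(\partial_tf_*)(T)\,(Y-q).\tag{9}$$
Replacing them by (9) costs $O_p(n^{-1/2-\eta'})$. The same argument applies to $\Xi'$.

Near $T(\operatorname{supp}w)$, differentiation of (2) gives $f_*=(-2q_s\lambda,\ 2\lambda,\ -q_s^2,\ 2q_s)$. The two functions in (9) are thus
$$2\lambda(Y-q_s)+w(2q_sY-q_s^2),\qquad -\psi_0^{\mathtt{num}}.$$
Off $T(\operatorname{supp}w)$ both vanish, since $w$ and the first two coordinates of $f_*$ do.

*The remaining integrals.* The estimators in Step 4 have bias $O(\epsilon^3+b_{2,1}^{2\beta})=O(N^{-1/2})$. Since $\sigma_{2,1}=1$, their $\Pi$ terms have standard deviation $O(n^{-1/2-\eta_0})$. Up to $O_p(n^{-1/2}\epsilon)$, their linear terms fluctuate as centered averages of
$$\partial_3\Gamma+Y\partial_4\Gamma\quad\text{in the target},\qquad \partial_1\Gamma+Y\partial_2\Gamma\quad\text{in the source}.\tag{10}$$
For $\mathbb E_1[wq_1^2]$, these are $w(2q_1Y-q_1^2)$ and $0$. Subtracting (9) and centering gives $\psi_1^{\mathtt{num}}$ and $\psi_0^{\mathtt{num}}$. For $v^{\mathtt{den}}$, centering (10) gives $\psi_1^{\mathtt{den}}$ and $\psi_0^{\mathtt{den}}$.

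Averaging over cyclic shifts turns fold averages into full-sample averages. Finally, expand the ratio, using $v^{\mathtt{den}}\ge c$ and $L^{-2\gamma}\lesssim n^{-4\gamma/(4\beta+\kappa)}+n^{-1/2-2\gamma\eta}$. ∎

*Proof of Corollary 4.2.* If $\beta>\beta^*$, then $\beta>\beta_0$ and the remainder in Theorem 4.1 is $O_p(n^{-1/2-\eta'})$.

For part 1, consider the submodels $(1+\rho g_D)\,d\mathbb P_D$. Here $g_D$ is centered, bounded, and smooth in $x$ with bounded derivatives. These submodels lie in the model for small $\rho$, and their scores are dense among centered square-integrable functions.

Let $v(\rho)$ be the value along such a submodel, and let $\sqrt n\rho_n\to t$. By Le Cam's third lemma, under $\rho_n$ the quantity $\sqrt n\{\hat v-v(0)\}$ tends to a normal law with mean $t\sum_D\mathbb P_D\psi_Dg_D$. By the uniformity in Theorem 4.1, $\sqrt n\{\hat v-v(\rho_n)\}$ is tight and all its limit laws are centered normal. Hence
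$$\sqrt n\{v(\rho_n)-v(0)\}\to t\sum_D\mathbb P_D\psi_Dg_D.$$
Thus $(\psi_0,\psi_1)$ is the canonical gradient. An estimator that is asymptotically linear in the canonical gradient is regular and efficient (van der Vaart, 1998, Lemma 25.23).

For part 2, substitute $\hat\theta$, $\hat q$, $\chi\hat a/\hat p_0$ and $\nabla G(\tilde F)$ into (9) and (10). Combine the results as in $\psi_D$, using $\hat v^{\mathtt{num}}$ and $[\hat v^{\mathtt{den}}]_c$. Let $\hat V$ be the sum of the two sample variances on fold 3. The interpolation argument above gives $\hat V-V=O_p(n^{-\eta'})$.

If $V\ge\log^{-4}n$, then $\hat V/V\to_p1$ and the remainder is $o_p(\sqrt{V/n})$. The Berry–Esseen error is $O((nV)^{-1/2})$, because the $\psi_D$ are bounded. This proves both coverage statements in this case. If $V<\log^{-4}n$, Chebyshev's inequality shows that coverage tends to one. ∎

### B.4 Lower bounds

**The base law.** Let $x_0$ maximize $w$. Choose smooth, compactly supported densities that satisfy part 2 of Condition 3.1. On $\Omega'$, let
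$$q^\circ(x)=\tfrac12+\varrho\sum_j(z_j-z_{0j}),$$
with $\varrho>0$ so small that $|q^\circ-\frac12|\le\frac1{20}$. Extend it to a smooth risk with bounded derivatives. Let $q_1^\circ$ equal $\frac14$ plus a narrow smooth bump with peak $\frac12$ at $x_0$. Write $F^\circ$ for the resulting pushforward, which is smooth, and put $H^\circ=\nabla^2G(F^\circ)$.

The level sets of $T$ have dimension at least one. As the bump narrows, $q_s\to\frac14$ and $\lambda\to0$ uniformly on $T(\operatorname{supp}w)$. Hence $v^{\mathtt{num}}\to0$, while $v^{\mathtt{den}}$ stays bounded away from zero. Differentiating (2) twice gives
$$\tfrac12a^\top H^\circ a=p_1^2\,\frac{q_1-q_s}{F_1}\Big\{\Big(2w-\frac{F_3}{F_1}\Big)(q_1-q_s)-2\lambda\Big\}.$$
Since $F_3/F_1\le w(x_0)$, we can fix the bump so that this expression is positive at $x_0$ and $v_{\mathtt Y}(s)>0$.

Use affine coordinates $(u,t,y)$, where $t=q^\circ$ and $y$ collects all but one coordinate of $z_{-s}$. Absorb the constant Jacobian into $dy$. By continuity, there is a box around $x_0$ in $\{w>0\}$ on which
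$$a(u,t,y)^\top H^\circ(u,t)\,a(u,t,y')>0.\tag{11}$$
Fix nonzero, nonnegative smooth functions $\vartheta(u,t)$, $g_1(y)$ and $g_2(y)$ supported in the factors of this box. Choose $g_1$ and $g_2$ with disjoint supports. Put $\bar a_1=\int ag_1\,dy$ and $\bar a_2=\int ag_2^2\,dy$.

**Perturbing the source risk.** Let $q=q^\circ+\delta$, where $\delta$ is supported in the box, $|\partial^\alpha\delta|\lesssim b^{\beta-|\alpha|}$ for all $\alpha$, and $b\to0$. This law lies in $\mathcal P(\beta)\subseteq\mathcal P_s(\beta)$. The change $E=F-F^\circ$ satisfies, uniformly,
$$E=-\partial_t\int a\delta\,dy+\tfrac12\partial_t^2\int a\delta^2\,dy+O(b^{3\gamma}).\tag{12}$$
To see this, use the second-order version of (3). Its remainder involves three derivatives of the pushforward of $a\delta^3$ under $t\mapsto t+\rho\delta$. That pushforward is $a\delta^3/(1+\rho\partial_t\delta)$ composed with the inverse map, and each derivative costs at most $C/b$.

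Since $f_*=\nabla G(F^\circ)$ is smooth, Taylor's formula also gives
$$\langle f_*,E\rangle=\int a\cdot\partial_tf_*\,\delta+O(b^{2\beta}).\tag{13}$$

**Random signs.** Let $d\in\{\kappa,m\}$ and fix an integer $J>3\beta$. Start with a nonzero function in $C_c^\infty((0,1)^d)$. Differentiate it $J$ times along each coordinate direction and along each difference of two coordinate directions. The result $\varphi_d$ is nonzero, as its Fourier transform shows. For independent uniform signs, put
$$\Sigma_d=\sum_{i\in\mathbb Z^d}\pm\varphi_d(\cdot/b-i),\qquad b=c_0n^{-2/(4\beta+d)}.$$
Here $\Sigma_\kappa$ is a function of $(u,t)$, and $\Sigma_m$ is a function of $(u,t,y)$. We use three properties.

*Cancellation.* Integrate $\Sigma_d$ or $b\,\partial\Sigma_d$ against a fixed smooth, compactly supported function along any listed direction. By integration by parts, the result is $O(b^J)$ for all signs.

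*Averaging.* If $\Phi$ is continuous and periodic and $f$ is continuous with compact support, then $\int f\,\Phi(\cdot/b)$ tends to $\int f$ times the mean of $\Phi$.

*Indistinguishability.* Add $b^\beta\Sigma_d\vartheta g_1$ or $b^\beta\Sigma_d\vartheta g_2$ to a risk that is bounded away from zero and one. For two sign patterns, the one-observation likelihood ratios have inner product $1+\sum_i\pm c_i$, where each sign is the product of the two signs of cell $i$. There are $O(b^{-d})$ terms, and $0\le c_i\lesssim b^{2\beta+d}$. The $\chi^2$ divergence of the mixture from the unperturbed law is therefore at most
$$\prod_i\cosh(nc_i)-1\le\exp(Cn^2b^{4\beta+d})-1\le\tfrac14$$
for small $c_0$. The total variation distance is then at most $\frac14$. So any change in a parameter that holds for all sign patterns is a lower bound.

*Proof of Theorem 4.3.* We use four constructions.

*(i) Compression of level sets.* Take $d=\kappa$ and $q=q^\circ+b^\beta\Sigma_\kappa\vartheta g_1$. By (12),
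$$E=-b^\beta\,\partial_t\Sigma_\kappa\,\vartheta\,\bar a_1+o(b^\gamma).$$
By (13) and cancellation, the linear change in $\Theta$ is $O(b^{2\beta})$. Expanding $G$ to second order and averaging gives
$$\Theta-\Theta^\circ=\tfrac12b^{2\gamma}\int(\partial_t\varphi_\kappa)^2\int\vartheta^2\,\bar a_1^\top H^\circ\bar a_1+o(b^{2\gamma}).$$
The coefficient is positive by (11). Also, $v^{\mathtt{den}}$ changes by $O(b^{2\beta})$, and $\mathbb E_1[wq_1^2]$ is unchanged. Thus the value changes by $\asymp b^{2\gamma}\asymp n^{-4\gamma/(4\beta+\kappa)}$.

*(ii) Hidden variation in the target risk.* Take $d=m$ and add $\delta=b^\beta\Sigma_m\vartheta g_2$ to $q_1^\circ$. By cancellation in $y$, $F$ changes by $O(b^J)$. Both $v^{\mathtt{num}}$ and $v^{\mathtt{den}}$ therefore increase by $\int wp_1\delta^2+O(b^J)\asymp b^{2\beta}$. The base value $(v^{\mathtt{den}}-v^{\mathtt{num}})/v^{\mathtt{den}}$ is positive, so it changes by $\asymp b^{2\beta}\asymp n^{-4\beta/(4\beta+m)}$.

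*(iii) Interaction of two oscillations.* We may assume $\beta<3$, since otherwise (ii) gives at least the required bound. Take $d=m$. Let $\Phi$ be the periodic extension of $\varphi_m^2$, and let $\bar\Phi(t)$ be its average over $(u,y)$. The function $\bar\Phi$ is not constant, because it is nonzero and vanishes near the integers. Put
$$\delta_1=b^\beta\bar\Phi'(t/b)\,\vartheta g_1,\qquad \delta_2=b^\beta\Sigma_m\vartheta g_2.$$
We compare the source risk $q^\circ+\delta_1$ with the mixture of the risks $q^\circ+\delta_1+\delta_2$.

The two perturbations have disjoint supports, so their effects $E_1,E_2$ on $F$ add exactly. By (12) and cancellation in $y$,
$$E_1=-b^\gamma\bar\Phi''(t/b)\,\vartheta\bar a_1+o(b^\gamma),\qquad E_2=\tfrac12b^{2\gamma}\vartheta^2\int ag_2^2\,(\partial_t^2\Phi)(\cdot/b)\,dy+o(b^{2\gamma}).$$
Adding $\delta_2$ changes $\Theta$ by
$$\langle f_*,E_2\rangle+\langle E_1,H^\circ E_2\rangle+O(b^{4\gamma}).$$
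The first term is $O(b^{2\beta})$ by (13) and cancellation. This is $o(b^{3\gamma})$ because $\beta<3$. By averaging, the second term is
$$-\tfrac12b^{3\gamma}\int_0^1(\bar\Phi'')^2\int\vartheta^3\,\bar a_1^\top H^\circ\bar a_2+o(b^{3\gamma}).$$
Its coefficient is nonzero by (11). The denominator changes by $O(b^{2\beta})$. Hence the value changes by $\asymp b^{3\gamma}\asymp n^{-6\gamma/(4\beta+m)}$.

*(iv) The parametric term.* Fix one small $b$ and one sign pattern in (i). The segment from $q^\circ$ to the perturbed risk lies in the model, and its endpoints have different values. Divide it into $\lceil C\sqrt n\rceil$ equal pieces. For large $C$, adjacent laws have $\chi^2$ divergence at most $\frac14$. Some adjacent pair differs in value by $\gtrsim n^{-1/2}$.

The exponents in (i), (ii) and (iii) are below $\frac12$ exactly when $\beta<(k+9)/4$, $\beta<m/4$ and $\beta<(m+12)/8$, respectively. The matching upper bound is Theorem 4.1. ∎

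*Proof of Theorem 4.4.* The upper bounds follow by summing the expansions in Theorem 4.1, whose remainder is largest at $k=m-2$. Note that $(m+7)/4>\beta_0$. The proof of Corollary 4.2 applies unchanged.

For the lower bound, use construction (i) for a subset $s_0$ that omits exactly two variables, so that $\kappa=m-1$. Then $v_{\mathtt Y}(s_0)$ changes by $\asymp b^{2\gamma}$.

Let $s\ne s_0$ omit at least two variables. Its complement contains a pair $i,i'$ with $i\in s_0$. The direction that increases $z_i$ and decreases $z_{i'}$ equally is tangent to the level sets of $(W,Z_s,q^\circ)$. It moves the argument of $\Sigma_\kappa$ along a listed direction.

Apply (12) and (13) in the coordinates belonging to $s$. By cancellation, the first term of (12) is $O(b^J)$, so $E=O(b^{2\gamma})$. Hence $v_{\mathtt Y}(s)$ changes by $O(b^{2\beta}+b^{4\gamma})=o(b^{2\gamma})$.

Every $\phi_{\mathtt Y,j}$ has a nonzero coefficient on $v_{\mathtt Y}(s_0)$, so it changes by $\asymp b^{2\gamma}$. Argument (iv) supplies the term $n^{-1/2}$. ∎

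*Proof of Proposition 4.5.* Recenter $q^\circ$ so that $q^\circ(x_0)=t_0$ is a bin edge. Take $\varrho$ so small that $q^\circ(\Omega')$ lies in $(0,1)$ and meets only the two adjacent bins $I_-$ and $I_+$. Let $q_1$ be a smooth nondecreasing function of $t$, equal to $\frac14$ for $t\le t_0-\rho$ and to $\frac34$ for $t\ge t_0$.

The binned analogue of $\Theta$ is $\sum_I\int G(F_I(u))\,du$, where $F_I=\int_IF\,dt$ and $G$ is the untruncated function in (2). Near $u_0$, the first coordinates of $F_{I_-}$ and $F_{I_+}$ are bounded below. With $q_s$ and $\lambda$ now computed within bin $I$,
$$a\cdot\nabla G(F_I)=p_1\{wq_1^2-w(q_1-q_s)^2+2\lambda(q_1-q_s)\}.$$
In $I_+$, $q_s=\frac34$ and $\lambda=0$. In $I_-$, $q_s\to\frac14$ and $\lambda\to0$ as $\rho\to0$. At $x_0$, the difference $a\cdot\{\nabla G(F_{I_+})-\nabla G(F_{I_-})\}$ thus tends to $p_1w/4>0$. Fix $\rho$ so that it is positive near $x_0$.

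Add $b^\beta\varphi((t-t_0)/b)\,g(u,y)$ to $q^\circ$, where $b=c_0n^{-1/(2\beta+1)}$. Here $\varphi\ge0$ is a smooth bump equal to one near zero. The function $g\ge0$ is nonzero, smooth, and supported near the $(u,y)$ coordinates of $x_0$. The two laws have $\chi^2$ divergence at most $\exp(Cnb^{2\beta+1})-1\le\frac14$ for small $c_0$.

For small $b$, exactly the points with $t_0-b^\beta g\le t<t_0$ move from $I_-$ to $I_+$. This set has target probability $\asymp b^\beta$. The binned $\Theta$ therefore changes by $\asymp b^\beta$, while $v^{\mathtt{den}}$ changes by $O(b^{\beta+1})$. This proves the first claim.

The two binned risks have squared $L^2(\mathbb P_1)$ distance $\asymp b^\beta$, and $\mathbb P_1$ is the same under both laws. The same two-point argument proves the second claim. ∎
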